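\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\St}{\mathbb S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\ess}{\mathrm{ess}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title[Indirect stabilization with coupling outside the damping region]{Indirect stabilization of semilinear wave systems with coupling outside the damping region}
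\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two wave equations in a smooth bounded domain of $\R^3$, coupled through their velocities and through an analytic, defocusing, subcritical nonlinearity. Only one equation is damped. Suppose that the damping and coupling regions share a set of positive measure, or that the coupling coefficient jumps along an edge accessible from the damping region. We prove that the energy decays exponentially on bounded sets if and only if it does so for the linear system. For continuous coefficients, this is equivalent to an explicit condition on the rays. For a nonzero damping and a generic smooth coupling, the same equivalences hold wherever the two regions lie. For disjoint regions, a counterexample shows that genericity cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded connected open set whose boundary $\Gamma$ is smooth. Whenever rays are mentioned, we make the usual assumption that $\Gamma$ has no contact of infinite order with its tangent lines. We are interested in the large time behaviour of the system
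\begin{equation}\label{system}
\begin{cases}
u_{tt}-\Delta u+a(x)u_t+b(x)v_t+\partial_uG(u,v)=0&\text{in }\R_+^*\times\Omega,\\
v_{tt}-\Delta v-b(x)u_t+\partial_vG(u,v)=0&\text{in }\R_+^*\times\Omega,\\
u=v=0&\text{on }\R_+^*\times\Gamma,\\
(u,v,u_t,v_t)|_{t=0}\in\cH:=H^1_0(\Omega)^2\times L^2(\Omega)^2 .
\end{cases}
\end{equation}
The coefficients $a,b\in L^\infty(\Omega)$ are real, $a\ge0$, and $b$ may change sign. We call $G$ \emph{admissible} if it is real analytic on $\R^2$ and, for some $1\le p<5$,
\begin{equation}\label{hypG}
G(0)=0,\qquad X\cdot\nabla G(X)\ge0,\qquad|\nabla^2G(X)|\le C(1+|X|)^{p-1}.
\end{equation}
Nonlinear couplings such as $u^2v^2$ or $(u^2+v^2)^2$ are allowed. With $U=(u,v)$, the energy and its dissipation are
\begin{equation}\label{energy}
E(t)=\int_\Omega\Big(\frac12|\nabla U|^2+\frac12|U_t|^2+G(U)\Big)dx,\qquad E'(t)=-\int_\Omega a|u_t|^2dx .
\end{equation}
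We say that \eqref{system} is \emph{exponentially stable} if there is $\beta>0$ such that, for every $E_0>0$ and some $C=C(E_0)$,
\[
E(0)\le E_0\quad\Longrightarrow\quad E(t)\le Ce^{-\beta t}E(0)\quad\text{for all }t\ge0 .
\]

A \emph{ray} is a unit speed generalized geodesic $\gamma:\R\to\Ob$, see \cite{MS}. An open subset of $\Ob$ satisfies the geometric control condition (GCC) if every ray meets it. The set of rays is compact, so this happens in a uniform time, and remains true for some relatively compact open subset.

Ayechi, Khenissi and Laurent \cite[Theorem 1.1]{AKL} proved exponential decay on bounded sets for admissible $G$ of the form $G_1(u)+G_2(v)$. They assume that $b\ge0$ is bounded away from zero on a set satisfying GCC, and that $a$ is bounded away from zero on an open set \emph{containing} $\supp b$. This inclusion is essential to their proof, since it splits the unique continuation problem into two scalar ones. Our purpose is to remove it. We use the following conditions.
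\begin{itemize}
\item[(O)] \emph{Overlap.} The set $\{ab\neq0\}$ has positive measure.
\item[(E)] \emph{Accessible edge.} There are a ball $N\subset\Omega$ with centre $x_0$ and functions $h_1,h_2\in C^1(N)$, vanishing at $x_0$ with independent differentials, such that $b=b_1\mathbf 1_V$ in $N$. Here $b_1$ is continuous, $b_1(x_0)\ne0$, and $V$ is the intersection or the union of $\{h_1>0\}$ and $\{h_2>0\}$. Moreover, $N\setminus\overline V$ lies in a connected open set $O\subset\Omega$ such that $b=0$ in $O$ and $|O\cap\{a>0\}|>0$.
\item[(R)] \emph{Ray condition}, for $a,b\in C(\Ob)$. There is $T>0$ such that, for every ray $\gamma$, one can find $t_1,t_2\in[0,T]$ with
\[
a(\gamma(t_1))>0,\qquad a(\gamma(t_2))>0,\qquad\int_{t_1}^{t_2}b(\gamma(s))\,ds\notin2\pi\mathbb Z .
\]
\end{itemize}
In (O) the overlap may be arbitrarily small. In (E) the supports of $a$ and $b$ may be disjoint.

\begin{theorem}\label{main}
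Assume {\rm(O)} or {\rm(E)}, and let $G$ be admissible. The following statements are equivalent.
\begin{itemize}
\item[(i)] System \eqref{system} is exponentially stable.
\item[(ii)] There are $E_0,T>0$ such that $\sup\{E(T):E(0)\le E_0\}<E_0$.
\item[(iii)] The linear system, obtained for $G=0$, is exponentially stable.
\end{itemize}
If $a,b\in C(\Ob)$, they are also equivalent to {\rm(R)}.
\end{theorem}

For most smooth couplings, neither (O) nor (E) is needed. Given a nonempty open subset $D$ of $\Ob$, let $\cB_D$ be the closure in $C^\infty(\Ob)$ of the real smooth functions with support in $D$. Define $\cB_D^+$ in the same way from nonnegative functions.

\begin{theorem}\label{generic}
Let $a\in L^\infty(\Omega)$ be nonnegative and nonzero. Each of $\cB_D$ and $\cB_D^+$ contains a dense $G_\delta$ set of couplings $b$ for which the conclusion of Theorem \ref{main} holds for all admissible $G$ simultaneously.
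\end{theorem}

To state some consequences, we say that a function \emph{controls} $\Omega$ if it is nonnegative and bounded away from zero on an open set satisfying GCC. When $a$ controls $\Omega$, we denote by $b_*=b_*(\Omega,a)>0$ the constant of Proposition \ref{mult}.

\begin{corollary}\label{cor}
System \eqref{system} is exponentially stable for every admissible $G$ in each of the following cases.
\begin{itemize}
\item[(a)] $a,b\in C(\Ob)$ and $\{ab\ne0\}$ satisfies GCC.
\item[(b)] Both $a$ and $b$ control $\Omega$, and $b\le Ca$.
\item[(c)] Both $a$ and $b$ control $\Omega$, $\|b\|_\infty\le b_*$, and {\rm(O)} or {\rm(E)} holds.
\item[(d)] $a$ controls $\Omega$, $D$ satisfies GCC, $\|b\|_\infty\le b_*$, and $b$ belongs to a certain dense $G_\delta$ subset of $\cB_D^+$.
\end{itemize}
\end{corollary}

Case (b) contains the theorem of \cite{AKL}. Cases (c) and (d) include disjoint regions, for which Remark \ref{ball} gives an explicit example. One might expect (d) to hold for every small smooth $b$ which controls $\Omega$. This fails for every pair of disjoint regions.

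\begin{theorem}\label{counter}
Assume that $a$ controls $\Omega$ and vanishes on an open set $D$ satisfying GCC. There are $m>0$ and smooth couplings $b$ with support in $D$, arbitrarily small in $C^\infty(\Ob)$, with the following properties. The function $b$ controls $\Omega$, statement {\rm(iii)} holds, and so does {\rm(R)} if $a$ is continuous. However, \eqref{system} has a nonzero time periodic solution for $G=mv^2/2$.
\end{theorem}

For one linear equation, decay under GCC goes back to Bardos, Lebeau and Rauch \cite{BLR}, see also \cite{Le}. The linear system with $\supp b$ inside the damping region is treated in \cite{AK,GKMW1}, and the case of disjoint regions is raised as an open problem in \cite{GKMW2}. Alabau-Boussouira, Wang and Yu \cite{AWY} allow disjoint regions and nonlinear dampings, for $G=0$ and a small $b\ge0$, under multiplier conditions. On manifolds without boundary, Klein \cite{K} and Cui, Laurent and Wang \cite{CLW} describe the high frequencies of linear systems by an ODE along the geodesics. Condition (R) comes from \cite{CLW} and is recorded in that setting in \cite[Remark 3.4]{AKL}. Up to the boundary, the transport of matrix valued defect measures is due to Burq and Lebeau \cite{BL} for smooth coefficients. Our linear results are adaptations of these works.

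For one semilinear equation with $p<5$, the strategy is due to Dehman, Lebeau and Zuazua \cite{DLZ}. Joly and Laurent \cite{JL} reached GCC for analytic nonlinearities, using the time analyticity of complete trajectories found by Hale and Raugel \cite{HR}. Laurent and Loyola \cite{LL} later obtained unique continuation in finite time. Variants of \eqref{system} with delay or indefinite damping are studied in \cite{MPST}. We follow the scheme of \cite{JL}, and we keep its restrictions that $G$ is analytic and $p<5$.

The main new point is unique continuation for a nonlinear system which does not decouple. When the regions are disjoint, we regard $bv_t$ as a source which radiates nothing towards the damping region, and we borrow two principles from time harmonic scattering. The first is that corners and edges always scatter \cite{BPS,EH}; see \cite{SS} for the related free boundary approach. The second is that a nonradiating source with small support must nearly vanish \cite{BlL}.

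Section \ref{s:exis} deals with the Cauchy problem. Section \ref{s:stab} reduces stabilization to a unique continuation property, which is studied in Section \ref{s:uc}. Throughout, $\|\cdot\|$ is the norm of $L^2(\Omega)$, $\Box=\partial_t^2-\Delta$, and the constants $C,c>0$ may vary from line to line.

\section{Global existence and uniqueness}\label{s:exis}

Put $\cU=(U,U_t)$, $\|\cU\|_\cH^2=\|\nabla U\|^2+\|U_t\|^2$, and
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}a&b\\-b&0\end{pmatrix},\qquad\mathcal A(U,V)=(V,\Delta U-BV),
\]
with $D(\mathcal A)=(H^2\cap H^1_0)^2\times(H^1_0)^2$. The operator $\mathcal A$ is a bounded dissipative perturbation of a skew-adjoint operator. It generates a group $S(t)$, contractive for $t\ge0$. A \emph{solution} of \eqref{system} is a continuous $\cH$-valued function $\cU$ such that $U\in X(I):=L^4(I;L^{12}(\Omega))$ on compact intervals $I$ and
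\begin{equation}\label{duhamel}
\cU(t)=S(t-t_0)\cU(t_0)-\int_{t_0}^tS(t-s)\big(0,\nabla G(U(s))\big)ds .
\end{equation}

We may assume $3\le p<5$. By \eqref{hypG}, we have $\nabla G(0)=0$, $\nabla^2G(0)\ge0$ and $0\le G(X)\le C(|X|^2+|X|^{p+1})$. Hence the energy is continuous on $\cH$, and
\begin{equation}\label{equiv}
\tfrac12\|\cU\|_\cH^2\le E\le C(E_0)\|\cU\|_\cH^2\qquad\text{when }E\le E_0 .
\end{equation}

\begin{theorem}[Cauchy problem]\label{cauchy}
Every datum in $\cH$ gives rise to a unique solution on $[0,\infty)$. It satisfies \eqref{energy}. If $E(0)\le E_0$, then $\|U\|_{X([t,t+1])}\le C(E_0)\|\cU(t)\|_\cH$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Let $I=[t_0,t_1]$ with $|I|\le1$. The Strichartz estimate of \cite{BSS} bounds the $X(I)$ norm of a Dirichlet wave $z$ by $C(\|\nabla z(t_0)\|+\|z_t(t_0)\|+\|\Box z\|_{L^1(I;L^2)})$. Since $S$ is contractive, the solutions of $\Box U+BU_t=F$ therefore satisfy
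\begin{equation}\label{strich}
\sup_I\|\cU\|_\cH+\|U\|_{X(I)}\le C_0\big(\|\cU(t_0)\|_\cH+\|F\|_{L^1(I;L^2)}\big).
\end{equation}
Let $p^*=12/(7-p)<6$, so that $\frac{p-1}{12}+\frac1{p^*}=\frac12$. H\"older's inequality gives
\begin{multline}\label{nonlin}
\|\nabla G(U)-\nabla G(V)\|_{L^1(I;L^2)}\\
\le C|I|^{\frac{5-p}4}\big(1+\|U\|_{X(I)}+\|V\|_{X(I)}\big)^{p-1}\|U-V\|_{L^\infty(I;L^{p^*})}.
\end{multline}
Consider the ball of radius $2C_0\|\cU(t_0)\|_\cH$ for the norm on the left of \eqref{strich}. The right side of \eqref{duhamel} defines a contraction of this ball when $|I|$ is small in terms of an upper bound for $\|\cU(t_0)\|_\cH$. The same two estimates give uniqueness. As $\nabla G(U)\in L^1L^2$, the linear energy identity and the chain rule give \eqref{energy}. By \eqref{equiv}, the construction can be iterated with a step depending only on $E_0$.
\end{proof}

\begin{lemma}\label{weak}
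Let $\cU_n$ be solutions on $I=[t_0,t_1]$ with uniformly bounded energies. There are a subsequence and a solution $\cU$ such that, for all $t\in I$, $\cU_n(t)\rightharpoonup\cU(t)$ and
\[
\cU_n(t)-\cU(t)-S(t-t_0)\big(\cU_n(t_0)-\cU(t_0)\big)\longrightarrow0\quad\text{in }\cH .
\]
\end{lemma}

\begin{proof}
By the theorems of Rellich and Ascoli, we may assume that $U_n\to U$ in $C(I;L^{p^*})$ and that $\cU_n(t_0)$ converges weakly. The sequence is bounded in $X(I)$. Thus $U\in X(I)$, and $\nabla G(U_n)\to\nabla G(U)$ in $L^1(I;L^2)$ by \eqref{nonlin}. It remains to pass to the limit in \eqref{duhamel}.
\end{proof}

\section{Stabilization}\label{s:stab}

There are two obstructions to decay. The high frequency one is measured by the essential norm $\|S(T)\|_\ess$, the distance from $S(T)$ to the compact operators. It equals the supremum of $\limsup\|S(T)\cU_n\|_\cH$ over weakly null sequences in the unit ball, and it is unchanged by complexification. The other obstruction consists of trajectories which the damping does not see. Write
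\[
\St_\delta=\{t\in\CC:|\operatorname{Im}t|<\delta\},\qquad\Pi_{L,\eta}=\{z\in\CC:|\operatorname{Re}z|<L,\ |\operatorname{Im}z|<\eta\}^2\subset\CC^2,
\]
and recall that $H^2(\Omega)$ embeds compactly in $C(\Ob)$.

\begin{definition}\label{hidden}
Let $\delta,L,\eta,m$ be positive rationals. A \emph{hidden motion} of $(a,b)$, of type $(\delta,L,\eta,m)$, is a pair $(G,U)$ with the following properties.
\begin{enumerate}
\item $G$ is holomorphic and bounded by $m$ on $\Pi_{2L,2\eta}$, and real at real points.
\item $U:\St_\delta\to(H^2\cap H^1_0)(\Omega;\CC^2)$ is holomorphic, bounded by $m$, and real for real $t$. All the values $U(t,x)$ lie in $\overline{\Pi_{L,\eta}}$.
\item $\Box U+bJU_t+\nabla G(U)=0$ and $au_t=0$ for $t\in\St_\delta$.
\item $\|U_t(t)\|+\|U_{tt}(t)\|\ge1/m$ for all $t\in\R$.
\end{enumerate}
\end{definition}

Since $G$ is part of the pair, the absence of hidden motions is a property of $(a,b)$ alone. The goal of this section is the following result.

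\begin{theorem}\label{abstract}
Assume that $(a,b)$ has no hidden motion. For every admissible $G$, each of the statements {\rm(i)}, {\rm(ii)}, {\rm(iii)} is equivalent to
\begin{equation}\label{H}
\|S(T)\|_\ess<1\quad\text{for some }T>0 .
\end{equation}
If $a,b\in C(\Ob)$, they are also equivalent to {\rm(R)}.
\end{theorem}

\subsection{Decay of the linear semigroup}

For a ray $\gamma$ and a continuous $B$, define the matrix $M_\gamma$ by $M_\gamma'(s)=-\frac12B(\gamma(s))M_\gamma(s)$ and $M_\gamma(0)=\mathrm{Id}$.

\begin{proposition}\label{ray}
If $a,b\in C(\Ob)$, then $\|S(T)\|_\ess=\max_\gamma|M_\gamma(T)|$ for all $T>0$, where $|\cdot|$ is the operator norm. Moreover, \eqref{H} is equivalent to {\rm(R)}.
\end{proposition}

We use the following facts from \cite{MS,Le,BG,BL}. Let $\Sigma$ be the compressed characteristic set of $\Box$ over $\R\times\Ob$, normalized by $|\tau|=1$. It carries the continuous generalized bicharacteristic flow $\Phi_s$, with $t\circ\Phi_s=t+s$. The slice $\Sigma\cap\{t=0\}$ is compact, and the points over $\Omega$ are dense in it. Rays are the curves $s\mapsto x(\Phi_s\rho)$.

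Let $Z_n\rightharpoonup0$ be vector valued and, locally in time, bounded in $C^0H^1_0\cap C^1L^2$ with $\Box Z_n$ bounded in $L^2$. After extraction, $\partial_tZ_n$ has a microlocal defect measure $\mu[Z]$ on $\Sigma$. It takes values in nonnegative Hermitian matrices and is obtained from scalar measures by polarization. It has three properties:
\begin{itemize}
\item the projection of $\tr\mu[Z]$ on $\R\times\Ob$ is the weak limit of $|\partial_tZ_n|^2dt\,dx$;
\item $\mu[AZ]=A\mu[Z]A^*$ for every smooth matrix $A(t)$;
\item if $\Box Z_n=0$, then $\mu[Z]$ is invariant under $\Phi_s$.
\end{itemize}
We identify a subset $q$ of $\R\times\Ob$ with the part of $\Sigma$ above it. The Cauchy--Schwarz inequality for the measure of a pair of sequences bounds the total variation:
\begin{equation}\label{CS}
\big|\mu[Z]-\mu[Z']\big|(q)\le C\big(\tr\mu[Z-Z'](q)\big)^{\frac12}\big(\tr\mu[Z](q)+\tr\mu[Z-Z'](q)\big)^{\frac12}.
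\end{equation}

\begin{proof}[Proof of Proposition \ref{ray}]
\emph{Step 1: transport.} Let $U_n$ solve $\Box U_n+B\partial_tU_n=0$ with weakly null data, and let $\mu=\mu[U]$. Write $M(s,\rho)$ for $M_\gamma(s)$, where $\gamma$ is the ray issued from $\rho$, and set $(\Phi_s^*\mu)(\cdot)=\mu(\Phi_s\,\cdot)$. We claim that
\begin{equation}\label{transport}
\Phi_T^*\mu=M(T,\cdot)\,\mu\,M(T,\cdot)^* .
\end{equation}
As $B$ is only continuous, we prove this by freezing the coefficients.

Let $h\in(0,1)$ and $\varpi=\sup_{|x-y|\le6h}|B(x)-B(y)|$. Cut $\R\times\Ob$ into cells by a cubic grid of mesh $h$. In a cell $q$, pick a point $(t_q,x_q)$ and put $B_q=B(x_q)$. Set
\[
q'=\{|t-t_q|<3h,\ |x-x_q|<3h\},\qquad q''=\{|t-t_q|\le3h,\ |x-x_q|\le6h\}.
\]
Then $q\cup\Phi_hq\subset q'$. The function $Z_n=e^{(t-t_q)B_q/2}U_n$ satisfies
\[
\Box Z_n=e^{(t-t_q)B_q/2}\big((B_q-B)\partial_tU_n+\tfrac14B_q^2U_n\big),
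\]
and $U_n\to0$ in $L^2_{\rm loc}$. Let $Z_n'$ be the free Dirichlet wave with the same data as $Z_n$ at time $t_q$. The energy inequality in cones gives $\|\partial_t(Z_n-Z_n')\|_{L^2(q')}\le Ch\|\Box Z_n\|_{L^2(q'')}$. By \eqref{CS},
\[
\big|\mu[Z]-\mu[Z']\big|(q')\le Ch\varpi\tr\mu(q'').
\]
Since $\mu[Z']$ is invariant, the same bound holds for $|\Phi_h^*\mu[Z]-\mu[Z]|(q)$. Removing the factors $e^{(t+h-t_q)B_q/2}$, we get it for $|\Phi_h^*\mu-e^{-hB_q/2}\mu\,e^{-hB_q^*/2}|(q)$. Now $M(h,\cdot)=e^{-hB_q/2}+O(h\varpi)$ on $q$, and the sets $q''$ have bounded overlap. Summing over the cells, we find that
\[
\Phi_h^*\mu-M(h,\cdot)\mu M(h,\cdot)^*
\]
has variation $o(h)$ over every bounded time interval.

Put $\nu_s=M(s,\cdot)^{-1}(\Phi_s^*\mu)(M(s,\cdot)^*)^{-1}$. As $M(s+h,\rho)=M(h,\Phi_s\rho)M(s,\rho)$, the variation of $\nu_{s+h}-\nu_s$ is locally $o(h)$, uniformly for $s\in[0,T]$. Hence $\nu_T=\nu_0$, which is \eqref{transport}.

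\emph{Step 2: the essential norm.} The functions $\frac12\|\cU_n(t)\|_\cH^2$ are locally equi-Lipschitz, so we may assume that they converge locally uniformly to some $e(t)$. Multiplying the equation by $\psi(t)\overline{U_n}$, with $\psi\in C_c^\infty(\R)$, shows that $\int\psi(\|\partial_tU_n\|^2-\|\nabla U_n\|^2)dt\to0$. So the time marginal of $\tr\mu$ is $e(t)dt$, and \eqref{transport} gives
\begin{equation}\label{slab}
\int_0^he(T+t)\,dt=\int_{\{0<t<h\}}\tr\big(M(T,\cdot)\,d\mu\,M(T,\cdot)^*\big).
\end{equation}
Dividing by $h$ and letting $h\to0$, we get $e(T)\le\max_\gamma|M_\gamma(T)|^2e(0)$.

Conversely, let $\gamma(0)=x_0\in\Omega$ and $\gamma'(0)=\xi_0$, let $X$ be a unit vector, and let $0\neq\psi\in C_c^\infty(\R^3)$. Take the wave packets
\[
U_n(0)=n^{-1/4}\psi\big(\sqrt n(x-x_0)\big)e^{in\xi_0\cdot x}X,\qquad\partial_tU_n(0)=-inU_n(0).
\]
The free waves $F_n$ with these data have the measure $e(0)XX^*dt$, carried by one bicharacteristic above $\gamma$. Also $\|\partial_t(U_n-F_n)(t)\|\le Ct$ for $t\geq0$. By \eqref{CS}, $\mu-\mu[F]$ has variation $O(h^2)$ on $\{0<t<h\}$. So \eqref{slab} yields $e(T)=|M_\gamma(T)X|^2e(0)$. Rays issued from $\Omega$ are dense, and the formula for $\|S(T)\|_\ess$ follows.

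\emph{Step 3: the ray condition.} A real solution of $X'=-\frac12B(\gamma)X$ satisfies $(|X|^2)'=-a(\gamma)X_1^2$. Thus $|M_\gamma(T)|\le1$, with equality exactly when some unit solution of $X'=-\frac12b(\gamma)JX$ has $a(\gamma)X_1=0$ on $[0,T]$. These unit solutions are given by $X_1(t)=\sin\big(\theta_0-\frac12\int_0^tb(\gamma)\big)$, with $\theta_0\in\R$. So equality holds exactly when no pair $t_1,t_2$ as in (R) exists.
\end{proof}

The next criterion allows discontinuous coefficients. It combines \cite{BLR} with the cross multiplier method, in the spirit of \cite{AWY}.

\begin{proposition}\label{mult}
Assume that $a$ controls $\Omega$. There is $b_*=b_*(\Omega,a)>0$ such that $S$ is exponentially stable whenever $b$ controls $\Omega$ and either $b\le Ca$ or $\|b\|_\infty\le b_*$.
\end{proposition}

\begin{proof}
If $\omega$ satisfies GCC, the energy of a free Dirichlet wave $z$ is at most $C\int_0^{T_\omega}\|z_t\|^2_{L^2(\omega)}dt$ for some $T_\omega$, see \cite{BLR}. Duhamel's formula and a covering of $[0,T]$ by intervals of length $T_\omega$ give
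\[
N(z):=\int_0^T\big(\|\nabla z\|^2+\|z_t\|^2\big)dt\le C_\omega\int_0^T\big(\|z_t\|_{L^2(\omega)}^2+\|\Box z\|^2\big)dt,
\]
with $C_\omega$ independent of $T\ge T_\omega$. Consider a solution with $G=0$ and set $Y=\int_0^T\!\int bv_t^2$. Since $\int_0^T\!\int au_t^2\le E(0)$, we have
\[
N(u)\le C_a\big(E(0)+\|b\|_\infty Y\big),\qquad N(v)\le C\big(Y+N(u)\big),
\]
where $C_a$ depends only on $\Omega$ and $a$. Put $b_*=(2C_a)^{-1/2}$. Under either assumption, $\int_0^T\!\int bu_t^2\le CE(0)+Y/2$. The identity
\[
\frac d{dt}\int_\Omega(u_tv_t+\nabla u\cdot\nabla v)+\int_\Omega\big(au_tv_t+bv_t^2-bu_t^2\big)=0
\]
then gives $Y\le CE(0)+CE(0)^{1/2}N(v)^{1/2}$. Therefore $2TE(T)\le N(u)+N(v)\le CE(0)$, with $C$ independent of $T$. So $S(T)$ has norm less than $1$ for large $T$.
\end{proof}

For a real symmetric matrix $Q\ge0$, let $S_Q$ be the group associated with $\Box U+BU_t+QU=0$. In particular $S_0=S$.

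\begin{proposition}\label{lin}
If \eqref{H} holds and $(a,b)$ has no hidden motion, then every $S_Q$ is exponentially stable.
\end{proposition}

\begin{proof}
The generator of $S_Q$ differs from $\mathcal A$ by a compact operator. By Duhamel's formula and dominated convergence, $S_Q(T)-S(T)$ is compact. So the essential spectral radius of $S_Q(T)$ is less than $1$. Its spectral radius is at most $1$, because the energy decreases.

Suppose that it equals $1$. Then $S_Q(T)$ has an eigenvalue of modulus $1$, whose eigenspace is finite dimensional and invariant under the group. Hence the generator has an eigenvector $(\Psi,i\lambda\Psi)$ with $\lambda\in\R$. Since $-\Delta+Q>0$, we have $\lambda\ne0$. The function $U=\cos(\lambda t)\operatorname{Re}\Psi-\sin(\lambda t)\operatorname{Im}\Psi$ is a nonzero periodic solution. Its energy is constant, so $au_t=0$. The quantity $\|U_t\|+\|U_{tt}\|=\|U_t\|+\lambda^2\|U\|$ is periodic and never vanishes. With $G(X)=\frac12X\cdot QX$ we obtain a hidden motion, a contradiction.
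\end{proof}

\subsection{Decay of the semilinear system}

\begin{proposition}[Asymptotic compactness]\label{compact}
Assume that $S$ is exponentially stable. Let $\cU_n$ be solutions with $E_n(0)\le E_0$. Along a subsequence, $\cU_n(n+t)\to\cU(t)$ in $\cH$ for every $t\in\R$, where $\cU$ is a solution on $\R$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{weak} to $\cU_n(n+\cdot)$ on each $[-k,k]$ and extract diagonally. For $k>|t|$, we get $\limsup\|\cU_n(n+t)-\cU(t)\|_\cH\le Ce^{-c(t+k)}$. Let $k\to\infty$.
\end{proof}

The next proof is a variant of the method of \cite{HR}, with a cutoff in the time frequencies. It needs no regularity of $a$ and $b$.

\begin{proposition}[Analyticity in time]\label{analytic}
Assume that $S$ is exponentially stable. Let $\cU$ be a solution on $\R$ with bounded energy. Then $G$ and $U$ have extensions satisfying {\rm(1)} and {\rm(2)} of Definition \ref{hidden}, for some $\delta,L,\eta,m$.
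\end{proposition}

\begin{proof}
\emph{Step 1: a bound in $H^2$.} The norms $\|U\|_{X([t,t+1])}$ are bounded, so we may take $t_0=-\infty$ in \eqref{duhamel}. Let $d_h=\sup_t\|\cU(t+h)-\cU(t)\|_\cH$. We apply \eqref{nonlin} on unit intervals and sum with exponential weights. Then we interpolate $L^{p^*}$ between $H^1_0$ and $L^2$:
\begin{align*}
d_h&\le C\sup_t\|U(t+h)-U(t)\|_{L^{p^*}}\\
&\le\tfrac12d_h+C\sup_t\|U(t+h)-U(t)\|\le\tfrac12d_h+C|h| .
\end{align*}
Thus $\cU$ is Lipschitz in $\cH$, and $\Delta U-\nabla G(U)=U_{tt}+BU_t$ is bounded in $L^2$. This holds for every $t$, by continuity of the left side in $H^{-1}$.

Suppose that $U(t)$ is bounded in $L^r$, with $6\le r<3p/2$. By elliptic regularity it is bounded in $W^{2,r/p}\subset L^{r_1}$, where $\frac1{r_1}=\frac pr-\frac23\le\frac1r-\frac{5-p}6$. After finitely many steps we reach $r\ge3p/2$. Then $U(t)$ is bounded in $W^{2,3/2}\subset L^{2p}$, and hence in $H^2$.

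\emph{Step 2: a smoothing operator.} Let $Y=(H^1_0\cap L^\infty)(\Omega;\CC^2)$ with the sum norm, and let $\cY=C_b(\R;Y)$. Agmon's inequality reads $\|f\|_\infty^2\le C\|f\|_{H^1}\|f\|_{H^2}$. It shows that a function of $t$ which is bounded in $H^2$ and Lipschitz in $H^1_0$ is $\frac12$-H\"older in $Y$. This applies to $U$.

For $F\in\cY$, let $KF(t)$ be the first component of $\int_0^\infty S(s)(0,F(t-s))\,ds$. We have $(0,F)\in C_b(\R;D(\mathcal A))$, and $S$ decays exponentially in $D(\mathcal A)$. So $K$ is bounded from $\cY$ to $C_b(\R;H^2)\cap C_b^1(\R;H^1_0)$, and it commutes with translations. Set
\[
\rho_N(t)=\pi^{-1/2}Ne^{-N^2t^2},\qquad K_NF=KF-\rho_N*KF .
\]
The H\"older bounds give $\|K_N\|_{\cY\to\cY}+\|U-\rho_N*U\|_\cY\le CN^{-1/2}$.

\emph{Step 3: complex translations.} Choose $L>\|U\|_\infty+1$. Choose $\eta<1$ so that $G$ has a bounded holomorphic extension to $\Pi_{2L,2\eta}$, and put $\varepsilon=\eta/3$. Since $\nabla G(0)=0$, the chain rule shows that $\cN(V)=-\nabla G(V)$ is a bounded, Lipschitz, holomorphic map from $\{\|V-U\|_\cY<3\varepsilon\}$ to $\cY$. Moreover $U=K\cN(U)$. Fix $N$ so large that
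\[
\|U-\rho_N*U\|_\cY<\varepsilon,\qquad\|K_N\|\sup\|\cN\|_\cY\le\varepsilon,\qquad\|K_N\|\operatorname{Lip}\cN\le\tfrac12 .
\]
The map $\zeta\mapsto P_\zeta=\rho_N(\cdot+\zeta)*U$ is entire with values in $\cY$. So there is $\delta>0$ such that $\|P_\zeta-U\|_\cY<\varepsilon$ for $|\zeta|<\delta$. For such $\zeta$, the map $Z\mapsto K_N\cN(P_\zeta+Z)$ is a contraction of $\{\|Z\|_\cY\le\varepsilon\}$. Its fixed point $Z_\zeta$ is holomorphic in $\zeta$, as a uniform limit of the iterates.

For real $\zeta$, the function $U(\cdot+\zeta)-P_\zeta$ lies in this ball and is a fixed point. Hence $V_\zeta=P_\zeta+Z_\zeta$ equals $U(\cdot+\zeta)$ for real $\zeta$. By the identity theorem, $V_\zeta=K\cN(V_\zeta)$ for all $|\zeta|<\delta$. Thus $\zeta\mapsto V_\zeta$ is bounded and holomorphic with values in $C_b(\R;H^2\cap H^1_0)$. The definitions $U(t+\zeta)=V_\zeta(t)$ agree on overlapping discs and give the required extension.
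\end{proof}

\begin{proof}[Proof of Theorem \ref{abstract}]
Clearly (i) implies (ii), and (iii) implies \eqref{H}. Proposition \ref{lin} shows that \eqref{H} implies (iii), and Proposition \ref{ray} deals with (R). Two implications remain. Write $\mathcal E(t)=\sup\{E(t):E(0)\le E_0\}$.

\emph{Statement {\rm(ii)} implies \eqref{H}.} Let $\mathcal V_n\rightharpoonup0$ be real, with $\|\mathcal V_n\|_\cH\le1$, and let $0<\lambda^2<2E_0$. Since $p+1<6$, the integral of $G$ in the energy of $\lambda\mathcal V_n$ tends to $0$. So the solution $\cU_n$ with this datum has energy at most $E_0$ for large $n$. Any limit given by Lemma \ref{weak} has zero data and therefore vanishes. It follows that $\cU_n(T)-\lambda S(T)\mathcal V_n\to0$, and
\[
\lambda^2\limsup\|S(T)\mathcal V_n\|_\cH^2\le2\mathcal E(T).
\]
Hence $\|S(T)\|_\ess^2\le\mathcal E(T)/E_0<1$.

\emph{Condition \eqref{H} implies {\rm(i)}.} By Proposition \ref{lin}, $S$ is exponentially stable. Fix $E_0$, and suppose that the nonincreasing function $\mathcal E$ has a limit $\ell>0$. Choose solutions with $E_n(0)\le E_0$ and $E_n(2n)\ge\ell-1/n$. For $n>|t|$,
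\[
\ell-1/n\le E_n(n+t)\le\mathcal E(n+t).
\]
Proposition \ref{compact} therefore gives a solution on $\R$ with constant energy $\ell$. By \eqref{energy}, it satisfies $au_t=0$. By Proposition \ref{analytic} and the identity theorem, it satisfies (1)--(3) of Definition \ref{hidden}. Multiplying the equation by $U$ and using \eqref{hypG}, we get $\|\nabla U\|\le C(\|U_t\|+\|U_{tt}\|)$. As $\ell>0$, \eqref{equiv} shows that (4) holds for large $m$. This contradiction proves that $\mathcal E(t)\to0$.

Now let $Q=\nabla^2G(0)$, and fix $T_1$ such that $S_Q(T_1)$ has norm at most $1/4$. We have $|\nabla G(X)-QX|\le C(|X|^2+|X|^p)$. If $E(0)\le1$, Theorem \ref{cauchy} gives
\[
\|\nabla G(U)-QU\|_{L^1(0,T_1;L^2)}\le C\|U\|^2_{L^\infty L^4}+C\|U\|_{X([0,T_1])}^{p-1}\|U\|_{L^\infty L^{p^*}}\le C\|\cU(0)\|_\cH^2 .
\]
By Duhamel's formula for $S_Q$, there is $r_0>0$ such that $\|\cU(T_1)\|_\cH\le\frac12\|\cU(0)\|_\cH$ whenever $\|\cU(0)\|_\cH\le r_0$. All solutions with $E(0)\le E_0$ lie in this ball at a common time $t_*(E_0)$. Hence $E(t_*+jT_1)\le C4^{-j}E(0)$ for all $j\geq0$. This gives (i) with $\beta=T_1^{-1}\log4$, which does not depend on $E_0$.
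\end{proof}

\section{Unique continuation}\label{s:uc}

It remains to exclude hidden motions. We begin with two general lemmas.

\begin{lemma}\label{montel}
Let $b_n\to b$ in $L^\infty$, and let $(G_n,U_n)$ be hidden motions of $(a,b_n)$, all of the same type. A subsequence converges to a hidden motion of $(a,b)$ of that type. The convergence of $U_n$ is locally uniform on $\St_\delta$, with values in $C(\Ob)$.
\end{lemma}

\begin{proof}
By the theorems of Montel and Ascoli, we may assume that $G_n$ converges locally uniformly, and that $U_n$ converges as stated together with its time derivatives. Also $U_n(t)$ converges weakly in $H^2\cap H^1_0$. The limit is bounded by $m$ and weakly holomorphic in this space, hence holomorphic. All the conditions of Definition \ref{hidden} pass to the limit.
\end{proof}

\begin{lemma}\label{elliptic}
Let $O\subset\Omega$ be open and connected. Let $W:\St_\sigma\to H^2(\Omega;\CC^d)$ be holomorphic, with $|\Box W|\le C(|W|+|W_t|)$ in $\St_\sigma\times O$. Assume one of the following:
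\begin{itemize}
\item[(a)] $W=0$ on $\R\times A$, where $A\subset O$ has positive measure;
\item[(b)] for some $x_0\in O$ and every $n$, $|W(t,x)|\le C_n|x-x_0|^n$ for $t\in\St_\sigma$ and $x$ near $x_0$.
\end{itemize}
Then $W=0$ in $\St_\sigma\times O$.
\end{lemma}

\begin{proof}
We use the classical passage to imaginary time. The function $F(s,x)=W(is,x)$ belongs to $H^2_{\rm loc}((-\sigma,\sigma)\times O)$ and satisfies $|\Delta_{s,x}F|\le C(|F|+|\nabla_{s,x}F|)$. By Aronszajn's theorem \cite{Ar}, which covers vector valued functions, such a function vanishes identically if $\|F\|_{L^2(B_r)}=O(r^n)$ for all $n$, where the balls $B_r$ have a common centre. It suffices to check this condition, since $W$ is holomorphic in $t$.

In case (b) it is immediate. In case (a) we argue as in \cite{FG}. The function $F$ vanishes on $A'=(-\sigma,\sigma)\times A$. At a density point of $A'$, the H\"older, Sobolev and Caccioppoli inequalities in $\R^4$ give
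\begin{align*}
\|F\|_{L^2(B_r)}&\le|B_r\setminus A'|^{1/4}\|F\|_{L^4(B_r)}\\
&\le Cr^{-1}|B_r\setminus A'|^{1/4}\|F\|_{L^2(B_{2r})}=o(1)\|F\|_{L^2(B_{2r})} .
\end{align*}
Iteration yields vanishing of infinite order.
\end{proof}

Let $(G,U)$ be a hidden motion. The function $W=U_t$ is not identically zero and solves
\begin{equation}\label{eqW}
\Box W+bJW_t+\nabla^2G(U)W=0 .
\end{equation}
Lemma \ref{elliptic} therefore shows that
\begin{equation}\label{null}
\{x\in\Omega:U(\cdot,x)\text{ is constant}\}\quad\text{has measure zero.}
\end{equation}
Let $Z=\{x\in\Omega:u(\cdot,x)\text{ is constant}\}$. This set contains almost every point of $\{a>0\}$. The first and second derivatives of an $H^2$ function vanish almost everywhere on each of its level sets. Applying this to $u(t)-u(0)$ in the first equation, we obtain
\begin{equation}\label{ode}
b(x)v_t(t,x)+\partial_uG\big(u(0,x),v(t,x)\big)=\Delta u(0,x)\qquad\text{for a.e. }x\in Z\text{ and all }t\in\R .
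\end{equation}
The exceptional set is independent of $t$: take $t$ rational first, and use continuity in $t$.

\subsection{Overlapping regions}

\begin{proposition}\label{overlap}
Under {\rm(O)}, there is no hidden motion.
\end{proposition}

\begin{proof}
Let $(G,U)$ be one. For almost every $x\in\{ab\ne0\}$, \eqref{ode} is a scalar autonomous first order ODE for $v(\cdot,x)$. So this bounded function is monotone and has a limit at $+\infty$. By Lemma \ref{montel}, a subsequence of the translates $U(\cdot+n)$ converges to a hidden motion. Both of its components are constant in time at almost every point of $\{ab\ne0\}$. This contradicts \eqref{null}.
\end{proof}

\subsection{Couplings with an edge}

The next lemma carries the information from the damping region up to the coupling region, in spite of the nonlinear coupling.

\begin{lemma}\label{scalar}
Let $(G,U)$ be a hidden motion. Let $O\subset\Omega$ be open and connected, with $b=0$ in $O$ and $|O\cap\{a>0\}|>0$. There are $k\in\{0,1\}$, $\kappa\in\R$ and a bounded function $q$ such that $w=\partial_t^k(u-\kappa)$ satisfies
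\begin{equation}\label{eqw}
\Delta w=w_{tt}+qw+b\,\partial_t^kv_t\quad\text{in }\St_\delta\times\Omega,\qquad w=0\quad\text{in }\St_\delta\times O .
\end{equation}
In particular, $u_t=0$ in $\St_\delta\times O$.
\end{lemma}

\begin{proof}
If $\partial_u\partial_vG\equiv0$, take $k=1$, $\kappa=0$ and $q=\partial_u^2G(U)$, and differentiate the first equation.

Otherwise, there are only finitely many $\kappa\in[-L,L]$ with $\partial_u\partial_vG(\kappa,\cdot)\equiv0$. By \eqref{null}, $v(\cdot,x)$ is nonconstant for almost every $x\in Z\cap O$. For such $x$, \eqref{ode} and analyticity give $\partial_uG(u(0,x),\cdot)\equiv\Delta u(0,x)$. So $u(0,x)$ is one of these finitely many values. One of them, say $\kappa$, is taken on a subset of $Z\cap O$ of positive measure. On this subset $\Delta u(0,\cdot)=0$ almost everywhere, and hence $\partial_uG(\kappa,\cdot)\equiv0$. The equation in \eqref{eqw} then holds with $k=0$ and
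\[
q=\int_0^1\partial_u^2G\big(\kappa+s(u-\kappa),v\big)\,ds .
\]

In both cases $\Box w+qw=0$ in $O$, and $w$ vanishes for all times on a subset of $O$ of positive measure. Lemma \ref{elliptic} concludes the proof.
\end{proof}

\begin{proposition}\label{edge}
Under {\rm(E)}, there is no hidden motion.
\end{proposition}

\begin{proof}
Let $(G,U)$ be one, and take $w,k,q$ from Lemma \ref{scalar}. Assume $x_0=0$ and put $\ell_j=dh_j(0)$. Let $\cW$ be the open wedge defined like $V$, with $\ell_j$ in place of $h_j$. As $r\to0$, we have $\mathbf 1_V(rx)\to\mathbf 1_\cW(x)$ almost everywhere. If $x\notin\overline\cW$, then $rx\in O$ for small $r$.

\emph{Step 1: the leading term of $W=U_t$.} By Lemma \ref{elliptic}(b), there is a largest integer $n\ge0$ such that $|W(t,x)|\le C_\sigma|x|^n$ on $\St_\sigma\times N$ for every $\sigma<\delta$. By Cauchy's estimates and \eqref{eqW}, $\Delta W$ satisfies the same bounds.

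Subtract from the Newton kernel $-1/(4\pi|x-y|)$ its Taylor polynomial of degree $n$ at $x=0$, which is harmonic in $x$. Integrate the result against $\Delta W(t,y)$ over $N$. The region $|y|<2|x|$ contributes $O(|x|^{n+2})$. The region $|y|>2|x|$ contributes at most $C|x|^{n+1}\int_N|y|^{-2}dy$. The difference between $W(t,\cdot)$ and this integral is a uniformly bounded harmonic function. Expanding it at $0$, we get
\begin{equation}\label{expansion}
W(t,x)=\big(P_1(t,x),P_2(t,x)\big)+O(|x|^{n+1})\quad\text{uniformly on each }\St_\sigma,\ \sigma<\delta .
\end{equation}
The $P_j(t,\cdot)$ are harmonic polynomials, homogeneous of degree $n$ because $W=O(|x|^n)$. They are holomorphic in $t$, as limits of $r^{-n}W(t,rx)$. By Cauchy's estimates, \eqref{expansion} may be differentiated in $t$.

Since $u_t=0$ in $O$, the polynomial $P_1$ vanishes outside $\overline\cW$, so $P_1\equiv0$. By maximality of $n$, $P_2\not\equiv0$. We claim that $\partial_tP_2\not\equiv0$ as well. Otherwise, \eqref{expansion} would give a point $x$ with $|v_t(t,x)-P_2(x)|<|P_2(x)|/2$ for all real $t$, and $v$ would be unbounded. So we can fix $t_0\in\R$ such that
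\[
H:=b_1(0)\,\partial_t^kP_2(t_0,\cdot)\ne0 .
\]
This is a real harmonic polynomial, homogeneous of degree $n$. Note that $w_{tt}=\partial_t^{k+1}u_t=O(|x|^{n+1})$. Hence $z=w(t_0,\cdot)$ vanishes in $O$ and satisfies
\[
\Delta z-q(t_0,\cdot)z=g,\qquad|g(x)|\le C|x|^n,\qquad r^{-n}g(rx)\to\mathbf 1_\cW(x)H(x)\quad\text{a.e.}
\]

\emph{Step 2: blow-up.} Let $M(r)=\max_{|x|\le r}|z|$. We claim that, for some $C$ and all small $r$,
\[
M(r/2)\le2^{-n-3}M(r)+Cr^{n+2}.
\]
If not, there are $r_j\to0$ with $M(r_j/2)>2^{-n-3}M(r_j)+jr_j^{n+2}$. The functions $z(r_jx)/M(r_j)$ are bounded by $1$ in the unit ball, and their Laplacians tend to $0$ in $L^\infty$. A subsequence converges locally uniformly to a harmonic function. This function vanishes outside $\overline\cW$, while its maximum modulus on $\{|x|\le1/2\}$ is at least $2^{-n-3}$. That is impossible, and the claim follows.

By iteration, $M(r)\le Cr^{n+2}$. By interior elliptic estimates, $r^{-n-2}z(rx)$ converges in $C^1_{\rm loc}(\R^3)$ along a sequence $r\to0$. The limit $z_\infty$ satisfies $\Delta z_\infty=H$ in $\cW$ and $z_\infty=0$ outside $\cW$.

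\emph{Step 3: the limit problem has no solution.} Let $\mathcal P_n$ be the space of real homogeneous polynomials of degree $n$. The map $\Delta:\ell_1^2\mathcal P_n\to\mathcal P_n$ is injective, because a harmonic function with zero Cauchy data on a plane vanishes. So it is bijective, and there is $\Theta\in\ell_1^2\mathcal P_n$ with $\Delta\Theta=H$. The function $z_\infty-\Theta$ is harmonic in the connected set $\cW$ and has zero Cauchy data on its first face. Hence $z_\infty=\Theta$ in $\cW$, and $\Theta$ has zero Cauchy data on the second face too. It follows that $\Theta=\ell_1^2\ell_2^2R$, with $R\in\mathcal P_{n-2}$, and $R=0$ if $n<2$.

We finish with an orthogonality argument going back to Brelot and Choquet. The polynomial $\Theta-|x|^2H/(4n+6)$ is harmonic. On the unit sphere, $\Theta$ is therefore a sum of spherical harmonics of degrees $n$ and $n+2$, and it is orthogonal to $R$. This means that $\int_{|x|=1}\ell_1^2\ell_2^2R^2=0$. So $R=0$ and $H=0$, a contradiction.
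\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Combine Theorem \ref{abstract} with Propositions \ref{overlap} and \ref{edge}.
\end{proof}

\subsection{Generic smooth couplings}

\begin{proposition}\label{dust}
Let $b_0\in L^\infty(\Omega)$ vanish on a connected open set $O_0\subset\Omega$ with $|O_0\cap\{a>0\}|>0$. Let $\mathcal C\Subset O_0$ be an open cube on which $a=0$. There is a nonnegative $d\in C_c^\infty(\mathcal C)$ such that $(a,b_0+\theta d)$ has no hidden motion, for any $\theta>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Let $F\subset\mathcal C$ be the product of a Cantor set of positive length and a closed square. Then $F$ is compact and nowhere dense, $|F|>0$, and $O_0\setminus F$ is connected. Choose distinct points $x_j\in\mathcal C\setminus F$ whose set of accumulation points is exactly $F$. Choose $r_j\to0$ so that the balls $B_j=B(x_j,r_j)$ have pairwise disjoint closures contained in $\mathcal C\setminus F$. Fix a nonzero $\psi\in C_c^\infty(B(0,1/2))$ with $\psi\ge0$, and set
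\[
d(x)=\sum_j\varepsilon_j\,\psi\Big(\frac{x-x_j}{r_j}\Big),\qquad\varepsilon_j=\exp\big(-r_j^{-1/2}\big).
\]
The terms have disjoint supports and tend to $0$ in every $C^l$ norm, so $d$ is smooth.

The set $O=O_0\setminus\big(F\cup\bigcup_j\overline B(x_j,r_j/2)\big)$ is open. It is connected, because a path in $O_0\setminus F$ meets only finitely many balls and can be diverted around them. Its closure contains $F$. Moreover, $b=b_0+\theta d$ vanishes in $O$, and $|O\cap\{a>0\}|>0$.

\emph{Step 2: an estimate in each ball.} Suppose that $(a,b)$ has a hidden motion. Apply Lemma \ref{scalar} and put $y=\partial_t^kv_t$. By continuity, $u_t=0$ on $\R\times F$. Fix a large $j$, write $r=r_j$ and $\varepsilon=\varepsilon_j$, and set
\[
M(\sigma)=\sup_{t\in\St_\sigma}\|w(t)\|_{L^2(B_j)},\qquad0<\sigma\le\delta/2 .
\]
All the constants below are independent of $j$. Since $w$ vanishes near $\partial B_j$, Poincar\'e's inequality gives $\|w\|_{L^2(B_j)}\le Cr^2\|\Delta w\|_{L^2(B_j)}$. By \eqref{eqw} and Cauchy's estimate for $w_{tt}$,
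\[
M(\sigma-h)\le C_1r^2\big((h^{-2}+1)M(\sigma)+\varepsilon r^{3/2}\big),\qquad0<h<\sigma .
\]
For $h=2\sqrt{C_1}\,r$ and small $r$, this gives $M(\sigma-h)\le\frac12M(\sigma)+C_1\varepsilon r^{7/2}$. We iterate $\lfloor\delta/(4h)\rfloor$ times, starting from $\sigma=\delta/2$. By the choice of $\varepsilon$,
\[
M(\delta/4)\le Ce^{-c/r}+C\varepsilon r^{7/2}\le C\varepsilon r^{7/2}.
\]

\emph{Step 3: conclusion.} Integrate \eqref{eqw} over $B_j$ at a real time. Since $\int_{B_j}\Delta w=0$,
\[
\Big|\int_{B_j}by\,dx\Big|=\Big|\int_{B_j}(w_{tt}+qw)\,dx\Big|\le Cr^{3/2}M(\delta/4)\le C\varepsilon r^5 .
\]
On the other hand, $b\ge0$ on $B_j$ and $\int_{B_j}b=\theta\varepsilon r^3\int\psi$. So a weighted mean of the continuous function $y(t,\cdot)$ over $B_j$ is $O(r_j^2)$. Every point of $F$ is an accumulation point of the $x_j$, and hence $y=0$ on $\R\times F$. For $x\in F$, the function $v(\cdot,x)$ is thus affine and bounded, so it is constant. This contradicts \eqref{null}.
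\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
By Lemma \ref{montel}, the couplings which have a hidden motion of a given type form a closed set. There are countably many types, so the couplings without hidden motion form a $G_\delta$ set. By Theorem \ref{abstract}, it suffices to show that this set is dense.

Let $b_0$ be smooth with support in $D$. Suppose first that $|D\cap\{a>0\}|>0$. Pick a smooth $d\ge0$ with support in $D$ and $ad\ne0$. Then $b_0+\theta d$ satisfies (O) for all $\theta>0$ except at most one, and Proposition \ref{overlap} applies.

Suppose now that $a=0$ in $D$. Some component $O_0$ of $\Omega\setminus\supp b_0$ meets $\{a>0\}$ in a set of positive measure. Either $O_0=\Omega$, or $O_0$ has a boundary point in $\supp b_0\subset D$. In both cases there is a cube $\mathcal C\Subset O_0\cap D$, and Proposition \ref{dust} applies.

We let $\theta\to0$. The perturbations are nonnegative, so the argument covers $\cB_D^+$ as well as $\cB_D$.
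\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In case (a), (O) holds. Within a uniform time, every ray spends an interval in $\{ab\ne0\}$. Two distinct close times in this interval satisfy (R).

In cases (b) and (c), Proposition \ref{mult} gives (iii). Since the assumptions of (b) imply (O), Theorem \ref{main} applies in both cases.

For (d), fix an open set $\omega\Subset D$ satisfying GCC. The functions which are positive on $\overline\omega$ form a dense open subset of $\cB_D^+$, and they control $\Omega$. Intersect this subset with the set given by Theorem \ref{generic}, and use Proposition \ref{mult}.
\end{proof}

\subsection{Exceptional couplings}

We prescribe the ratio of the amplitudes of $u$ and $v$ and then compute $b$. Obstructions of a similar kind are known for one dimensional parabolic cascade systems \cite{BO}.

\begin{proof}[Proof of Theorem \ref{counter}]
Fix an open set $\omega\Subset D$ satisfying GCC. By the Stone--Weierstrass theorem, smooth functions with zero normal derivative are dense in $C(\Ob)$. Take one which is larger than $2/3$ on $\overline\omega$ and smaller than $1/3$ outside $D$. Subtract from it a regular value lying in $(1/3,2/3)$. We obtain $h\in C^\infty(\Ob)$ such that
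\[
\partial_\nu h=0\ \text{on }\Gamma,\qquad\overline\omega\subset\{h>0\},\qquad\{h\ge0\}\subset D,\qquad\nabla h\ne0\ \text{on }\{h=0\}.
\]
Let $\chi=e^{-1/h}$ on $\{h>0\}$ and $\chi=0$ elsewhere.

Let $y_0>0$ be the normalized first Dirichlet eigenfunction of $-\Delta$. By Hopf's lemma it vanishes exactly to first order on $\Gamma$, where $\nabla y_0\cdot\nabla h=0$. So $g_0=\nabla y_0\cdot\nabla h/y_0$ is smooth on $\Ob$. Since $\nabla h\ne0$ on $\{h=0\}$, we can fix $m>0$ such that
\begin{equation}\label{choicem}
m+(h^{-4}-2h^{-3})|\nabla h|^2-h^{-2}\big(|\Delta h|+2\|g_0\|_\infty+2\big)\ge1\quad\text{on }\{h>0\}.
\end{equation}

Put $\phi=\varepsilon\chi$ with $\varepsilon>0$ small. Let $\lambda^2$ and $y>0$ be the first eigenvalue and the normalized first eigenfunction of
\begin{equation}\label{eigen}
-\operatorname{div}\big((1-\phi^2)\nabla y\big)+(m+\phi\Delta\phi)y=\lambda^2(1-\phi^2)y,\qquad y|_\Gamma=0 .
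\end{equation}
The first eigenvalue is simple. By perturbation theory and elliptic regularity, as $\varepsilon\to0$, $\lambda^2$ tends to a positive limit and $y\to y_0$ in $C^\infty(\Ob)$. Therefore $g=\nabla y\cdot\nabla h/y$ tends to $g_0$ in $C^\infty(\Ob)$. With $\lambda>0$, define $b$ by
\begin{equation}\label{defb}
\lambda(1-\phi^2)\,b\,y=m\phi y+y\Delta\phi+2\nabla\phi\cdot\nabla y .
\end{equation}
Explicitly, $b=0$ on $\{h\le0\}$, and on $\{h>0\}$
\[
b=\frac{\varepsilon\chi}{\lambda(1-\phi^2)}\Big(m+(h^{-4}-2h^{-3})|\nabla h|^2+h^{-2}(\Delta h+2g)\Big).
\]
So $b$ is smooth, has support in $D$, and tends to $0$ in $C^\infty(\Ob)$. By \eqref{choicem}, it is positive on $\{h>0\}$ for small $\varepsilon$, and thus it controls $\Omega$. Proposition \ref{mult} gives (iii). If $a$ is continuous, Proposition \ref{ray} then gives (R).

Equations \eqref{eigen} and \eqref{defb} yield, in turn,
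\[
(\Delta+\lambda^2)y=my+\lambda b\phi y,\qquad(\Delta+\lambda^2)(\phi y)=\lambda by .
\]
Since $a\phi=0$, the pair $u=-\phi y\sin(\lambda t)$, $v=y\cos(\lambda t)$ solves \eqref{system} with $G=mv^2/2$.
\end{proof}

\begin{remark}\label{ball}
Here are two disjoint sets satisfying GCC in the unit ball. With $P=x_1^3+x_2^3+x_3^3$, put
\begin{align*}
\omega_1&=\{|x|<9/20\}\cup\{1/2<|x|\le1,\ P>0\},\\
\omega_2&=\{9/20<|x|<1/2\}\cup\{1/2<|x|\le1,\ P<0\}.
\end{align*}
A ray which enters $\{|x|<9/20\}$ meets both sets. The radial projection of any other ray runs around a great circle. On this circle $P$ is odd and has at most six zeros, so it takes each sign on an open arc of length $\pi/3$. The ray lies in $\{|x|\le1/2\}$ only over separated arcs of length at most $2\arccos(9/10)<\pi/3$. Hence it also meets both sets.

Thus Corollary \ref{cor}(d) and Theorem \ref{counter} both apply with $D=\omega_2$, for any $a$ which controls $\Omega$ and has support in $\omega_1$. To illustrate Corollary \ref{cor}(c), take finitely many cubes whose traces on $\Ob$ are relatively compact in $\omega_2$ and together satisfy GCC. Add one isolated cube, placed as $\mathcal C$ is in the proof of Theorem \ref{generic}. Every positive multiple of the indicator function of the union satisfies (E) and controls $\Omega$.
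\end{remark}

\begin{thebibliography}{99}
\bibitem{AWY} F. Alabau-Boussouira, Z. Wang and L. Yu, A one-step optimal energy decay formula for indirectly nonlinearly damped hyperbolic systems coupled by velocities, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017).
\bibitem{Ar} N. Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, \emph{J. Math. Pures Appl.} 36 (1957).
\bibitem{AK} R. Ayechi and M. Khenissi, Local indirect stabilization of same coupled evolution systems through resolvent estimates, \emph{Discrete Contin. Dyn. Syst. Ser. S} 15 (2022).
\bibitem{AKL} R. Ayechi, M. Khenissi and C. Laurent, Indirect stabilization of semilinear coupled wave systems, arXiv:2407.04309.
\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992).
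\bibitem{BSS} M. Blair, H. Smith and C. Sogge, Strichartz estimates for the wave equation on manifolds with boundary, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009).
\bibitem{BlL} E. Bl{\aa}sten and H. Liu, Scattering by curvatures, radiationless sources, transmission eigenfunctions, and inverse scattering problems, \emph{SIAM J. Math. Anal.} 53 (2021).
\bibitem{BPS} E. Bl{\aa}sten, L. P\"aiv\"arinta and J. Sylvester, Corners always scatter, \emph{Comm. Math. Phys.} 331 (2014).
\bibitem{BO} F. Boyer and G. Olive, Approximate controllability conditions for some linear 1D parabolic systems with space-dependent coefficients, \emph{Math. Control Relat. Fields} 4 (2014).
\bibitem{BG} N. Burq and P. G\'erard, Condition n\'ecessaire et suffisante pour la contr\^olabilit\'e exacte des ondes, \emph{C. R. Acad. Sci. Paris S\'er. I} 325 (1997).
\bibitem{BL} N. Burq and G. Lebeau, Mesures de d\'efaut de compacit\'e, application au syst\`eme de Lam\'e, \emph{Ann. Sci. \'Ecole Norm. Sup.} 34 (2001).
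\bibitem{CLW} Y. Cui, C. Laurent and Z. Wang, On the observability inequality of coupled wave equations: the case without boundary, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020).
\bibitem{DLZ} B. Dehman, G. Lebeau and E. Zuazua, Stabilization and control for the subcritical semilinear wave equation, \emph{Ann. Sci. \'Ecole Norm. Sup.} 36 (2003).
\bibitem{EH} J. Elschner and G. Hu, Acoustic scattering from corners, edges and circular cones, \emph{Arch. Ration. Mech. Anal.} 228 (2018).
\bibitem{FG} D. G. de Figueiredo and J.-P. Gossez, Strict monotonicity of eigenvalues and unique continuation, \emph{Comm. Partial Differential Equations} 17 (1992).
\bibitem{GKMW1} S. Gerbi, C. Kassem, A. Mortada and A. Wehbe, Exact controllability and stabilization of locally coupled wave equations: theoretical results, arXiv:2003.14001.
\bibitem{GKMW2} S. Gerbi, C. Kassem, A. Mortada and A. Wehbe, Numerical study of the stabilization of 1D locally coupled wave equations, arXiv:2101.08994.
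\bibitem{HR} J. K. Hale and G. Raugel, Regularity, determining modes and Galerkin methods, \emph{J. Math. Pures Appl.} 82 (2003).
\bibitem{JL} R. Joly and C. Laurent, Stabilization for the semilinear wave equation with geometric control condition, \emph{Anal. PDE} 6 (2013).
\bibitem{K} G. Klein, Best exponential decay rate of energy for the vectorial damped wave equation, \emph{SIAM J. Control Optim.} 56 (2018).
\bibitem{LL} C. Laurent and C. Loyola, Global propagation of analyticity and unique continuation for semilinear waves, arXiv:2407.02866.
\bibitem{Le} G. Lebeau, \'Equation des ondes amorties, in \emph{Algebraic and Geometric Methods in Mathematical Physics}, Kluwer, 1996.
\bibitem{MS} R. Melrose and J. Sj\"ostrand, Singularities of boundary value problems I, \emph{Comm. Pure Appl. Math.} 31 (1978).
\bibitem{MPST} A. Moumni, C. Pignotti, J. Salhi and M. Tilioua, Indirect stabilization of nonlinear coupled wave equations in the presence of time delay or indefinite damping, arXiv:2507.07311.
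\bibitem{SS} M. Salo and H. Shahgholian, Free boundary methods and non-scattering phenomena, \emph{Res. Math. Sci.} 8 (2021).
\end{thebibliography}

\end{document}
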